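# The Value of a Single Random Arm in the Sparse Linear Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear bandits in which the features of one arm are drawn afresh in each round from a distribution $P$, while the other arms are arbitrary points of $[-1,1]^d$. Ichikawa et al. showed that one such arm can give the greedy policy $\sqrt T$ regret. Their analysis requires the arm to win with positive probability under every parameter, and its constant can be exponential in $d$. We ask what the random arm is worth to the best possible policy. For a large class of distributions, we determine the high-dimensional minimax regret up to factors polynomial in the sparsity $s$ and in $\log(dT)$. It is governed by how often the random arm is nearly optimal for an $(s-1)$-sparse parameter. For an arm uniform on the cube, the rate is $T^{(2s-1)/(3s-1)}$, so the exponent of the horizon depends on the sparsity. For a standard Gaussian arm, it is $\min\{e^{s/4}\sqrt T,T^{2/3}\}$. The upper bound allows the other arms to depend arbitrarily on the random one.

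## 1 Introduction

In a sparse linear bandit, a learner repeatedly chooses among feature vectors and receives a noisy reward that depends on a few coordinates. The aim is regret that grows only logarithmically with the dimension. Two rates are familiar in the absence of a margin condition. If the arms that the learner wants to play are diverse, then $\sqrt T$ is attainable (Oh, Iyengar, and Zeevi 2021). If diverse samples must be bought at a constant price, the optimal rate is $T^{2/3}$ (Hao, Lattimore, and Wang 2020).

Ichikawa et al. (2024) observed that a single arm can supply the diversity. Suppose that one arm is independent of the others and follows what they call a *basis*, such as a Gaussian mixture. Then the greedy policy has $\sqrt T$ regret, provided that this arm is selected with probability bounded below under every parameter. In high dimension, however, a random vector rarely beats a well-chosen one. The selection probability can be exponentially small in $d$, and for an arm uniform on the cube it can be zero. It is therefore unclear which of the two rates describes one random arm.

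In this paper, we show that in general neither does. First, we give a formula for the minimax regret in terms of the tails of $P$, with matching upper and lower bounds. For the uniform distribution, the exponents for $s=1,2,3,4,\dots$ are
$$\tfrac12,\quad \tfrac35,\quad \tfrac58,\quad \tfrac7{11},\quad\dots$$
Second, our algorithm needs neither independence between arms nor a positive selection probability. It pays a subsidy to the random arm, and its analysis shows that no selection rule can make more than a few coordinates of that arm uninformative. Third, we show that for the uniform distribution no policy is optimal at two consecutive sparsity levels.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the general bounds, Section 5 evaluates them for specific distributions, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Works

For arbitrary arms, Abbasi-Yadkori, Pál, and Szepesvári (2012) obtained regret of order $\sqrt{sdT}$ up to logarithms. For a fixed action set with a well-conditioned exploration distribution, Hao, Lattimore, and Wang (2020) established the dimension-free rate $T^{2/3}$. They also obtained $\sqrt T$ under a minimum signal condition. Schwartz, Flynn, and Neu (2025) attained the better of $\sqrt{sdT}$ and $(sT)^{2/3}$ with one algorithm. Our lower bound uses the trade-off of Hao et al. between informative and rewarding actions. The difference is that the price of information is now random and observable, so the learner can wait until it is low.

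Another line of work obtains $\sqrt T$ or faster rates from diversity. Its assumptions include relaxed symmetry (Oh, Iyengar, and Zeevi 2021), perturbation of every arm (Kannan et al. 2018; Sivakumar, Wu, and Banerjee 2020), and local anti-concentration (Kim and Oh 2024). Under a margin condition, Lee, Hwang, and Oh (2025) need only compatibility of the Gram matrix of the optimal arm. In our setting the optimal arm can be a fixed vector, so this condition can also fail.

Our algorithm borrows several tools. Alternating support selection with a low-dimensional optimistic algorithm appears in Wang et al. (2020). Enlarging a confidence ellipsoid to absorb misspecification appears in Lattimore, Szepesvári, and Weisz (2020). Our search for degenerate coordinates is a variant of the rescaling procedure of Kelner et al. (2024). In a related direction, Kelner et al. (2022) showed that erasing $e$ rows of a sparse random design loses $O(e)$ coordinates. We need a bound that survives the erasure of almost all rows.

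## 3 Preliminary

### 3.1 Problem Setup

In round $t\in[T]$, where $T\ge2$, the learner sees $X_1^t,\dots,X_K^t\in\mathbb R^d$ and selects an arm $a_t$. Writing $x_t=X_{a_t}^t$, it receives $r_t=x_t^\top\beta^*+\epsilon_t$. The noise is 1-sub-Gaussian given the past, the current arms, and $a_t$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_i X_i^{t\top}\beta^*-x_t^\top\beta^*\Big).$$
Let $\Theta_r=\{\beta:\|\beta\|_0\le r,\ \|\beta\|_1\le1\}$, and fix $1\le s\le d$.

**Assumption 1.** We have $\beta^*\in\Theta_s$, and $X_i^t\in[-1,1]^d$ for $i\ge2$.

**Assumption 2.** The vector $Z^t:=X_1^t$ has law $P$ and is independent of the past. There is $\kappa\ge1$ such that $P(|Z_j|>u)\le2e^{-u^2/\kappa^2}$ for all $j$ and $u>0$.

We call arm 1 the *random arm* and the others *competitors*. The competitors may be chosen adversarially, with knowledge of the past and of $Z^t$.

Put $L=\log(2dT)$ and $M=2\kappa\sqrt L$. A union bound gives
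$$\Pr\big(\max_{t\le T}\|Z^t\|_\infty>M\big)\le e^{-3L}.\tag{1}$$
For $J\subset[d]$, the vector $u_J$ is $u$ with its entries outside $J$ set to zero. We identify it with an element of $\mathbb R^J$ when convenient. Constants $c,C>0$ depend only on $\kappa$ and on the distributional parameters $v,\tau$ introduced below. The symbols $\tilde O$ and $\tilde\Theta$ also hide factors polynomial in $s$ and $L$.

### 3.2 Least Squares Estimator

We use the following standard facts.

**Lemma 1** (Theorem 1 and Lemma 11 in Abbasi-Yadkori, Pál, and Szepesvári 2011). *Let $y_t\in\mathbb R^r$ be determined before $\epsilon_t$ is drawn, and let $V_t=\mu I+\sum_{u<t}y_uy_u^\top$ with $\mu>0$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{u<t}\epsilon_uy_u\Big\|_{V_t^{-1}}^2\le\log\det(V_t/\mu)+2\log(1/\delta).$$
*If $\|y_u\|_2^2\le\mu$ for all $u$, then $\sum_{u<t}\|y_u\|^2_{V_u^{-1}}\le2\log\det(V_t/\mu)$.*

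When $\|y_u\|_\infty\le M$, $\mu\ge M^2$, and $t\le T+1$, the log-determinant is at most $rL$.

### 3.3 The Existing Guarantee for One Random Arm

Let $\tilde G_\beta$ be the second moment matrix of the arm selected greedily under $\beta$. Ichikawa et al. prove that its compatibility constant is at least some $\phi_0>0$ for every $\beta$. The resulting regret bound is proportional to $\sqrt T/\phi_0^2$.

**Remark 1.** Let $P=\mathcal N(0,\tau^2I)$, let the only competitor be the all-ones vector $\mathbf 1$, and take $\beta=\mathbf 1$. Choose $j$ in the support of $\beta^*$ and $j'\ne j$. The vector $u=e_j-e_{j'}$ lies in the compatibility cone, and $u^\top Z$ is independent of $\mathbf 1^\top Z$. Hence $u^\top\tilde G_\beta u=2\tau^2\Pr(\mathbf 1^\top Z>d)$, which gives $\phi_0^2\le2s\tau^2e^{-d/(2\tau^2)}$. Even for the simplest Gaussian basis, a bound that is uniform in $\beta$ is therefore exponential in $d$.

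## 4 Investigation of the Minimax Regret

No competitor can have mean reward above $\|\beta\|_1$. The following quantity measures how often the random arm comes close to that value.

**Definition 1.** For an integer $0\le r\le d$ and $\gamma>0$, let
$$q_r(\gamma)=\inf_{\beta\in\Theta_r}P\big(\beta^\top Z\ge\|\beta\|_1-\gamma\big),\qquad
\Psi_r(T)=\inf_{\gamma>0}\max\Big\{\gamma^{1/3}T^{2/3},\ \sqrt{T/q_r(\gamma)}\Big\}.$$

The first term in $\Psi_r$ is the regret when samples cost $\gamma$ each. The second is the regret when only $Tq_r(\gamma)$ samples are available. Since $\mathbb E(\beta^\top Z)^2\le2\kappa^2$, we have $q_r(1+2\kappa)\ge1/2$, and so
$$\sqrt T\le\Psi_r(T)\le CT^{2/3}.\tag{2}$$

### 4.1 Lower Bound

Let $\ell=\min\{K-1,\ d-s+1\}$. For a given policy, let $R_r$ be the supremum of its regret over $\beta^*\in\Theta_r$ and over competitors that are fixed for all rounds, with standard Gaussian noise.

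**Theorem 1.** *Let $K\ge3$ and let $P$ satisfy Assumption 2. For every policy and every $\gamma>0$,*
$$R_s\ge\frac{T}{16M\sqrt{1+T/\ell+Tq_{s-1}(\gamma)+2R_{s-1}/\gamma}}.\tag{3}$$
*Consequently, $R_s\ge cL^{-1/2}\min\{\sqrt{\ell T},\ \Psi_{s-1}(T)\}$.*

In the hard instance, $s-1$ coordinates make the random arm expensive and the last one is hidden. The competitors are deterministic, so the arms are independent, as in Ichikawa et al.

### 4.2 Basic Assumption for the Upper Bound

To match Theorem 1, samples of the random arm must be informative.

**Definition 2.** Vectors $u_1,\dots,u_k\in\mathbb R^d$ form a *triangular sequence* if there are coordinates $j_1,\dots,j_k$ such that $(u_l)_{j_l}=1$, and $(u_l)_{j_{l'}}=0$ whenever $l<l'$. For $v\in(0,1]$, we call $P$ *$v$-spread* if every triangular sequence, of any length $k$, satisfies
$$P\Big(\sum_{l=1}^k(u_l^\top Z)^2\le vk\Big)\le e^{-vk}.$$

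**Lemma 2.** *The following distributions are $v$-spread, with $v$ independent of $d$.*

1. *Any mixture of $v$-spread distributions.*
2. *Any distribution under which, given all the other coordinates, each $Z_j$ satisfies $\Pr(|Z_j-a|\ge h)\ge\theta$ for every $a\in\mathbb R$. Here $h,\theta>0$, and $v=\min\{\theta h^2/2,\theta/8\}$.*
3. *Any log-concave distribution with covariance at least $\tau^2I$. Here $v$ depends only on $\tau$.*

Thus the class contains Gaussian mixture bases whose covariances are at least $\tau^2I$. It contains all distributions with i.i.d. nonconstant coordinates, including discrete ones. It also contains radial bases built from uniform distributions on balls of radius $\tau\sqrt{d+2}$.

### 4.3 Screening from Selected Samples

The learner plays the random arm when it looks good, and this selection can destroy the compatibility condition. For a uniform arm, the important coordinates of the selected samples are nearly constant. We therefore locate the degenerate coordinates and exempt them from the LASSO penalty.

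Set
$$k=\lceil2L/v\rceil,\qquad m=\lceil625s^2M^2/v\rceil,\qquad b=k(m+1),\qquad p=b+s,\qquad N_0=C_0kb,$$
where $C_0$ is a sufficiently large even integer depending on $\kappa$ and $v$. Thus $p=O(s^2L^2)$ and $N_0=O(s^2L^3)$. For a set $\mathcal I$ of $N$ rounds, write $\|u\|_{\mathcal I}^2=N^{-1}\sum_{t\in\mathcal I}(u^\top Z^t)^2$.

**Procedure Screen$(\mathcal I)$.** If $N<N_0$, return $\emptyset$. Otherwise:

1. Start with $B=\emptyset$. While $|B|<b$ and there exist $j\notin B$ and $u\in\mathbb R^d$ with
$$u_j=1,\qquad\|u_{B^c}\|_1\le5s,\qquad\|u\|_1\le2T,\qquad\|u\|_{\mathcal I}\le\sqrt v/5,\tag{4}$$
add the smallest such $j$ to $B$.
2. With $\eta=\sqrt{11bL/N}$ and $\lambda=12M\eta$, compute
$$\hat\beta\in\mathop{\rm argmin}_{\|\beta\|_1\le1}\ \frac1N\sum_{t\in\mathcal I}(r_t-\beta^\top Z^t)^2+\lambda\|\beta_{B^c}\|_1.$$
3. Return $B$ together with the $s$ coordinates outside $B$ that have the largest $|\hat\beta_j|$, or all of them if fewer remain.

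The procedure solves polynomially many convex programs and returns at most $p$ coordinates. Its key property holds simultaneously for all sets of rounds, and hence for every selection rule.

**Lemma 3.** *Let $P$ satisfy Assumption 2 and be $v$-spread. With probability at least $1-2e^{-3L}$, we have $\max_t\|Z^t\|_\infty\le M$, and Step 1 ends with $|B|<b$ for every $\mathcal I\subset[T]$ with $|\mathcal I|\ge N_0$.*

Let $\mathcal I_t=\{u<t:a_u=1\}$ and $n_t=1+|\mathcal I_t|$. Put $D=C_1s^3L^{5/2}$, with $C_1$ sufficiently large.

**Lemma 4.** *Under Assumptions 1 and 2, let $P$ be $v$-spread. For any policy, with probability at least $1-3e^{-3L}$, the event of Lemma 3 holds and, for every $t\le T$, the set $J=\mathrm{Screen}(\mathcal I_t)$ satisfies*
$$M\|\beta^*_{J^c}\|_1\le D/\sqrt{n_t}.$$

### 4.4 Upper Bound

Let $A=D\sqrt{32pL}=O(s^4L^4)$.

**Algorithm 1.** Epochs start at $t_0=1,2,4,\dots$ and consist of the rounds $t_0\le t<2t_0$. At the start of an epoch, set
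$$J=\mathrm{Screen}(\mathcal I_{t_0}),\qquad\zeta=D/\sqrt{n_{t_0}},\qquad\alpha=2\zeta\sqrt{t_0}.$$
In round $t$, form
$$V_t=pM^2I+\sum_{u=t_0}^{t-1}x_{u,J}x_{u,J}^\top,\qquad\tilde\beta_t=V_t^{-1}\sum_{u=t_0}^{t-1}r_ux_{u,J},$$
$$\mathcal E_t=\{\beta:\operatorname{supp}\beta\subset J,\ \|\beta-\tilde\beta_t\|_{V_t}\le\alpha\}.$$
If $J=\emptyset$, then $\mathcal E_t=\{0\}$. Select
$$a_t\in\mathop{\rm argmax}_i\Big\{\max_{\beta\in\mathcal E_t}X_i^{t\top}\beta+g_t\mathbb 1[i=1]\Big\},\qquad g_t=\frac{At}{n_t^{3/2}}.$$

*Optional stopping test.* Before each selection, check whether $\mathcal E_t\cap\Theta_{s-1}=\emptyset$. At the first round $t_*$ where this happens, start a final epoch with $t_0=t_*$ that lasts until $T$. It keeps the current $J$ and uses $\alpha=D$ and $g_t=0$.

The subsidy $g_t$ is proportional to the marginal value of one more sample when the estimation cost is $At/\sqrt n$. It does not depend on $q_r$, so the algorithm uses $P$ only through $\kappa$ and $v$. Without the test, it solves polynomially many convex programs. The test adds at most $p^{s-1}$ convex programs per round, a number that is polylogarithmic in $dT$ for fixed $s$.

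**Theorem 2.** *Under Assumptions 1 and 2, let $P$ be $v$-spread.*

*(a) Let $\gamma\ge0$ and $q>0$. Suppose that in every round, given the past, $Z^{t\top}\beta^*\ge\max_iX_i^{t\top}\beta^*-\gamma$ holds with probability at least $q$. Then Algorithm 1, with or without the test, satisfies*
$$R(T)\le Cs^4L^{9/2}\max\big\{\gamma^{1/3}T^{2/3},\ \sqrt{T/q}\big\}.$$

*(b) With the test, $R(T)\le Cs^4L^{9/2}\,\Psi_{s-1}(T)$ on every instance.*

With $\gamma=0$, part (a) gives $\sqrt T$ regret from a positive selection probability at the true parameter alone. Part (b), Theorem 1, and (2) together give the characterization.

**Corollary 1.** *Under Assumptions 1 and 2, let $P$ be $v$-spread and $\ell\ge T^{1/3}$. Then the minimax regret is $\tilde\Theta(\Psi_{s-1}(T))$. The rate is the same for fixed competitors and for competitors that depend adversarially on the random arm.*

## 5 Application to Several Distributions

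**Theorem 3.** *Let $\ell\ge T^{1/3}$. The minimax regret is as follows.*

| Law of the random arm | Minimax regret |
|---|---|
| Uniform on $[-1,1]^d$ | $\tilde\Theta\big(T^{(2s-1)/(3s-1)}\big)$ |
| Uniform on $\{-1,1\}^d$ | $\tilde\Theta\big(\min\{2^{s/2}\sqrt T,\ T^{2/3}\}\big)$ |
| $\mathcal N(0,\tau^2I)$, with $\tau$ fixed | $\tilde\Theta\big(\min\{e^{s/(4\tau^2)}\sqrt T,\ T^{2/3}\}\big)$ |

For the Gaussian basis, the exponential dependence on $d$ in Remark 1 can thus be replaced by an exponential dependence on $s$. In this regime no policy, greedy or otherwise, can have a $\sqrt T$ bound with a smaller exponential factor.

**Unknown sparsity.** Suppose that $s$ is only an upper bound on $s_0=\|\beta^*\|_0$. Theorem 2(a) applies with $q=q_{s_0}(\gamma)$ and gives regret $\tilde O(\Psi_{s_0}(T))$, the minimax rate for sparsity $s_0+1$. In the last two rows of the table this is still optimal, so the stopping test is unnecessary. In the first row, some loss is unavoidable.

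**Theorem 4.** *Let $P$ be uniform on $[-1,1]^d$, let $s=r+1\ge2$, and let $\ell\ge T^{1/3}$. If a policy has $R_r\le\Lambda T^{(2r-1)/(3r-1)}$ for some $\Lambda\ge1$, then*
$$R_{r+1}\ge\frac{c}{\sqrt{\Lambda L}}\;T^{\frac12+\frac{r^2}{2(r+1)(3r-1)}}.$$
*This exponent is strictly larger than the minimax exponent for sparsity $r+1$.*

For example, regret $\sqrt T$ on 1-sparse parameters forces regret $T^{5/8}$, up to logarithms, on some 2-sparse parameter. The minimax rate for sparsity 2 is $T^{3/5}$.

## 6 Discussion and Conclusion

We determined the minimax regret when one arm follows a spread distribution and the others are arbitrary. The answer depends on the probability that the random arm is nearly optimal. Correlation with the other arms does not affect it.

Several points remain open. First, we have not optimized the factor $s^4$. In Theorem 3, all three rates reach $T^{2/3}$ once $s\ge C\log T$, so this factor is polylogarithmic throughout the range where the new rates appear. Second, our bounds are shown to match when $\ell\ge T^{1/3}$. For smaller $K$ or $d$, the term $\sqrt{\ell T}$ in Theorem 1 can be the smaller one, and we do not claim that Algorithm 1 attains it. Finally, low-rank mixtures and hierarchical labels need not be spread with a dimension-free constant. Theorem 1 applies to them, but we have no matching upper bound.

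## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved Algorithms for Linear Stochastic Bandits. In *NIPS*.

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2012. Online-to-Confidence-Set Conversions and Application to Sparse Stochastic Bandits. In *AISTATS*.

Hao, B.; Lattimore, T.; and Wang, M. 2020. High-Dimensional Sparse Linear Bandits. In *NeurIPS*.

Ichikawa, K.; Ito, S.; Hatano, D.; Sumita, H.; Fukunaga, T.; Kakimura, N.; and Kawarabayashi, K. 2024. New Classes of the Greedy-Applicable Arm Feature Distributions in the Sparse Linear Bandit Problem. In *AAAI*. arXiv:2312.12400.

Kannan, S.; Morgenstern, J.; Roth, A.; Waggoner, B.; and Wu, Z. S. 2018. A Smoothed Analysis of the Greedy Algorithm for the Linear Contextual Bandit Problem. In *NeurIPS*.

Kelner, J.; Koehler, F.; Meka, R.; and Rohatgi, D. 2022. Distributional Hardness Against Preconditioned Lasso via Erasure-Robust Designs. arXiv:2203.02824.

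Kelner, J.; Koehler, F.; Meka, R.; and Rohatgi, D. 2024. Lasso with Latents: Efficient Estimation, Covariate Rescaling, and Computational-Statistical Gaps. arXiv:2402.15409.

Kim, S.-J.; and Oh, M. 2024. Local Anti-Concentration Class: Logarithmic Regret for Greedy Linear Contextual Bandit. In *NeurIPS*.

Klartag, B.; and Lehec, J. 2025. Affirmative Resolution of Bourgain's Slicing Problem Using Guan's Bound. *Geometric and Functional Analysis*.

Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with Good Feature Representations in Bandits and in RL with a Generative Model. In *ICML*.

Lee, H.; Hwang, T.; and Oh, M. 2025. Lasso Bandit with Compatibility Condition on Optimal Arm. In *ICLR*.

Oh, M.; Iyengar, G.; and Zeevi, A. 2021. Sparsity-Agnostic Lasso Bandit. In *ICML*.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

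Schwartz, L.; Flynn, H.; and Neu, G. 2025. Sparse Optimistic Information Directed Sampling. In *NeurIPS*.

Sivakumar, V.; Wu, S.; and Banerjee, A. 2020. Structured Linear Contextual Bandits: A Sharp and Geometric Smoothed Analysis. In *ICML*.

Wang, Y.; Chen, Y.; Fang, E. X.; Wang, Z.; and Li, R. 2020. Nearly Dimension-Independent Sparse Linear Bandit over Small Action Spaces via Best Subset Selection. arXiv:2009.02003.

## A Proofs of the results in Section 4

We use the Chernoff bound in the following form. If each of $n$ events has conditional probability at least $\theta$ given the preceding ones, then the probability that at most $\theta n/2$ of them occur is at most $e^{-\theta n/8}$.

### A.1 Proof of Theorem 1

*A two-point bound.* Take competitors $\pm e_1$ and parameters $\pm\delta e_1$, with $\delta=1/(4M\sqrt T)$. Here and below, competitors are repeated if necessary to fill the $K-1$ positions.

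Since $\mathbb E x_{t,1}^2\le1+2\kappa^2\le M^2$, the KL divergence between the two laws of the history is at most $2\delta^2M^2T=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. A round with $x_{t,1}\le0$ costs at least $\delta$ under $\delta e_1$, and any other round costs at least $\delta$ under $-\delta e_1$. The two regrets therefore sum to at least $3\delta T/4$, and
$$R_s\ge\frac{3\sqrt T}{32M}.\tag{5}$$

*The hard instance.* Fix $\beta\in\Theta_{s-1}$ and let $q=P(\beta^\top Z\ge\|\beta\|_1-\gamma)$. Choose a set $F$ of $\ell$ coordinates outside the support of $\beta$. The competitors are $\operatorname{sign}(\beta)+e_j$ for $j\in F$, where $\operatorname{sign}(0)=0$.

Let $\mathbb E_0$ denote expectation under the parameter $\beta/2$, and let $\bar N$ be the expected number of plays of the random arm under it. Playing that arm when $\beta^\top Z^t<\|\beta\|_1-\gamma$ costs at least $\gamma/2$. Hence
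$$\bar N\le qT+2R_{s-1}/\gamma.\tag{6}$$

Choose $j\in F$ whose competitor is played at most $T/\ell$ times in $\mathbb E_0$-expectation. Put
$$Q=1+T/\ell+\bar N,\qquad\delta=\frac1{2M\sqrt Q},\qquad\beta'=\beta/2+\delta e_j\in\Theta_s.$$
Assumption 2 gives $T\,\mathbb E[Z_j^2;|Z_j|>M]\le2T(M^2+\kappa^2)e^{-4L}\le M^2$. The law of $Z^t$ is the same under both parameters, so the KL divergence between the histories is
$$\frac{\delta^2}2\,\mathbb E_0\sum_tx_{t,j}^2\le\frac{\delta^2}2\big(T/\ell+M^2\bar N+M^2\big)\le\frac18.$$

Under $\beta'$, the expected number of rounds in which the random arm or competitor $j$ is played is thus at most $Q+T/4$. Every other round costs at least $\delta$. If $Q\le T/2$, we obtain $R_s\ge\delta T/4=T/(8M\sqrt Q)$. If $Q>T/2$, then (5) gives $R_s\ge T/(16M\sqrt Q)$. Substituting (6) and letting $q$ approach $q_{s-1}(\gamma)$ proves (3).

*The consequence.* We use $R_{s-1}\le R_s$ and consider the largest of the four terms under the square root in (3). This gives
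$$R_s\ge\frac cM\min\Big\{T,\ \sqrt{\ell T},\ \sqrt{T/q_{s-1}(\gamma)},\ \gamma^{1/3}T^{2/3}\Big\}.$$
Choose $\gamma$ so that $\gamma^{1/3}T^{2/3}=\Psi_{s-1}(T)/2$. By Definition 1, the third term is then at least $\Psi_{s-1}(T)$. By (2), the first is at least $c\Psi_{s-1}(T)$. ∎

### A.2 Proof of Lemma 2

Part 1 is immediate.

For part 2, fix a triangular sequence. Given all coordinates except $Z_{j_l}$, the variables $u_1^\top Z,\dots,u_{l-1}^\top Z$ are determined, and $u_l^\top Z$ equals $Z_{j_l}$ plus a constant. Each event $|u_l^\top Z|\ge h$ therefore has probability at least $\theta$ given the preceding ones. If the sum of squares is at most $vk$, then at most $\theta k/2$ of these events occur. The Chernoff bound finishes this part.

For part 3, let $U$ have columns $u_1,\dots,u_k$. It has a triangular $k\times k$ submatrix with unit diagonal, so $\det(U^\top U)\ge1$ by the Cauchy–Binet formula. Thus $U^\top Z$ is log-concave, with covariance determinant at least $\tau^{2k}$.

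The slicing theorem (Klartag and Lehec 2025), in its standard form for log-concave measures, states that a log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C_*^k(\det\Sigma)^{-1/2}$, where $C_*$ is an absolute constant. A ball of radius $\sqrt{vk}$ has volume at most $(2\pi ev)^{k/2}$. The probability in Definition 2 is therefore at most $(C_*\sqrt{2\pi ev}/\tau)^k$. This is at most $e^{-k}\le e^{-vk}$ for small $v$. ∎

### A.3 Proof of Lemma 3

We show that a long run of Step 1 produces a triangular sequence of sparse vectors that is small on many samples. A union bound excludes such sequences.

*The union bound.* Let $G=\lceil10bM/\sqrt v\rceil$. Call a vector a *grid vector* if it has at most $2b$ nonzero entries, each a multiple of $1/G$ in $[-2T,2T]$. There are at most $(d(4TG+1))^{2bk}\le e^{C'kbL}$ sequences of $k$ grid vectors, where $C'$ depends only on $\kappa$ and $v$.

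The vectors $Z^1,\dots,Z^T$ are i.i.d. For a fixed triangular sequence, the probability that
$$\sum_{l=1}^k(u_l^\top Z^t)^2\le vk\quad\text{for at least }N_0/2\text{ rounds }t\in[T]\tag{7}$$
is thus at most $(Te^{-vk})^{N_0/2}\le e^{-LN_0/2}$. Take $C_0\ge2(C'+3)$. By (1), with probability at least $1-2e^{-3L}$, all $\|Z^t\|_\infty$ are at most $M$ and no triangular sequence of $k$ grid vectors satisfies (7). We work on this event.

*Sparsification.* Suppose that for some $\mathcal I$ with $|\mathcal I|\ge N_0$, Step 1 adds $b$ coordinates $j_1,\dots,j_b$. Let $u$ satisfy (4) at step $l$, and let $w$ be its part outside $\{j_1,\dots,j_l\}$. Then $\|w\|_1\le5s$.

We apply Maurey's empirical method (Pisier 1981). If $w\neq0$, let $\tilde w$ be the average of $m$ independent vectors, each equal to $\|w\|_1\operatorname{sign}(w_i)e_i$ with probability $|w_i|/\|w\|_1$. Then
$$\mathbb E\|\tilde w-w\|_{\mathcal I}^2\le25s^2M^2/m\le v/25.$$
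Replace $w$ by a realization of $\tilde w$ with error at most $\sqrt v/5$. The resulting vector has at most $b+m\le2b$ nonzero entries, and its $\ell_1$ norm has not increased.

Now round every entry toward zero to a multiple of $1/G$. This changes $\|\cdot\|_{\mathcal I}$ by at most $2bM/G\le\sqrt v/5$. We obtain a grid vector $u_l$ and a set $F_l$ with
$$(u_l)_{j_l}=1,\qquad\operatorname{supp}u_l\subset\{j_1,\dots,j_l\}\cup F_l,\qquad|F_l|\le m,\qquad\|u_l\|_{\mathcal I}^2\le9v/25<v/2.$$

*Extraction.* Repeatedly keep the smallest remaining index $l$, and discard every later index $l'$ with $j_{l'}\in F_l$. Each repetition uses at most $m+1$ indices, so at least $k$ indices are kept. The first $k$ kept vectors form a triangular sequence. Their sum of squares has average at most $vk/2$ over $\mathcal I$, so it is at most $vk$ in at least half of these rounds. This gives (7), a contradiction. ∎

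### A.4 Proof of Lemma 4

For each nonempty $F\subset[d]$, apply Lemma 1 with $y_t=\mathbb 1[a_t=1]Z_F^t$, $\mu=M^2$, and $\delta=e^{-5|F|L}$. The failure probabilities sum to at most $\sum_{r\ge1}d^re^{-5rL}\le e^{-3L}$. We work on the event where all these bounds and Lemma 3 hold.

Fix $t$, and write $\mathcal I=\mathcal I_t$ and $N=|\mathcal I|$. If $N<N_0$, the claim follows from $M\sqrt{N_0}\le D$. Suppose that $N\ge N_0$. We may also suppose that $J\ne[d]$.

*The noise.* Let $\xi(u)=N^{-1}\sum_{t'\in\mathcal I}\epsilon_{t'}u^\top Z^{t'}$. For $\|u\|_0\le b$, Lemma 1 and the Cauchy–Schwarz inequality give
$$|\xi(u)|\le\eta\big(\|u\|_{\mathcal I}+M\|u\|_2/\sqrt N\big).$$
In particular, $|\xi(e_j)|\le2M\eta$.

Let $\Delta=\hat\beta-\beta^*$, so that $\|\Delta\|_1\le2$. We split $\Delta=\Delta_B+\Delta_{B^c}$ and use $\|\Delta_B\|_{\mathcal I}\le\|\Delta\|_{\mathcal I}+M\|\Delta_{B^c}\|_1$ and $N^{-1/2}\le\eta$. This gives
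$$2\xi(\Delta)\le2\eta\|\Delta\|_{\mathcal I}+6M\eta\|\Delta_{B^c}\|_1+4M\eta^2\le\tfrac12\|\Delta\|_{\mathcal I}^2+\tfrac\lambda2\|\Delta_{B^c}\|_1+\tfrac{\lambda^2}2.$$

*The error outside $B$.* Put $a=\|\Delta_{B^c}\|_\infty$. By the optimality of $\hat\beta$ and the sparsity of $\beta^*$,
$$\|\Delta\|_{\mathcal I}^2\le2\xi(\Delta)+\lambda\big(\|\beta^*_{B^c}\|_1-\|\hat\beta_{B^c}\|_1\big)\le2\xi(\Delta)+\lambda\big(2sa-\|\Delta_{B^c}\|_1\big).$$
Combining the last two displays,
$$\|\Delta\|_{\mathcal I}^2+\lambda\|\Delta_{B^c}\|_1\le4s\lambda a+\lambda^2.$$

Suppose that $a\ge\lambda$. The right side is then at most $5s\lambda a$. Since $\lambda\ge1/T$, one of the vectors $\pm\Delta/a$ satisfies the first three conditions of (4) for some $j\notin B$. Step 1 ended with $|B|<b$, so the fourth condition fails. Hence $va^2/25<\|\Delta\|_{\mathcal I}^2\le5s\lambda a$. Whether or not $a\ge\lambda$, we conclude that $a\le125s\lambda/v$.

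*The omitted coordinates.* Let $j\notin J$ with $\beta_j^*\ne0$. The set $J\setminus B$ has $s$ elements, so it contains some $j'$ with $\beta^*_{j'}=0$. Then
$$|\beta_j^*|\le|\hat\beta_j|+a\le|\hat\beta_{j'}|+a\le2a.$$
Therefore $M\|\beta^*_{J^c}\|_1\le250s^2M\lambda/v\le Cs^3L^{5/2}/\sqrt N$. Since $n_t\le2N$, the claim holds for large $C_1$. ∎

### A.5 Proof of Theorem 2

The main step is to show that the subsidy keeps $n_t$ of order at least $t/H$, for a suitable $H$. The estimation error and the total subsidy are then both $O(A\sqrt{HT})$.

Set $t_*=T+1$ if the test is not used or never succeeds. For part (b), fix any $\gamma>0$ with $q:=q_{s-1}(\gamma)>0$. In both parts, put
$$H=\max\big\{128L/q,\ 4(T\gamma^2/A^2)^{1/3}\big\}.$$

*Step 1: cheap rounds and the good event.* In part (a), call round $t$ *cheap* if the inequality in the hypothesis holds.

In part (b), for $t<t_*$ let $\beta_t$ be the lexicographically first point of the nonempty compact set $\mathcal E_t\cap\Theta_{s-1}$. It is determined by the past. Call round $t$ *cheap* if $\beta_t^\top Z^t\ge\|\beta_t\|_1-\gamma$. Rounds $t\ge t_*$ are cheap by convention.

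In both parts, each round is cheap with conditional probability at least $q$. The good event is the intersection of the following events:

- the event of Lemma 4;
- in every epoch, the bound of Lemma 1 for $y_t=x_{t,J}$, with $\mu=pM^2$ and $\delta=e^{-5L}$, applied conditionally on the history at the start of the epoch;
- every dyadic block $[t_0,2t_0)$ of rounds in $[T]$ with $t_0>H/2$ contains more than $qt_0/2$ cheap rounds.

There are at most $4L$ epochs, and each block fails with probability at most $e^{-qt_0/8}\le e^{-8L}$. The good event therefore has probability at least $1-5e^{-3L}$.

The regret of a round is at most $2\max\{1,|Z^{t\top}\beta^*|\}$, whose second moment is at most $C$. By the Cauchy–Schwarz inequality, the complement of the good event contributes at most $CTe^{-3L/2}\le C$ to $R(T)$. We now work on the good event.

*Step 2: the ellipsoids.* Consider an epoch other than the final one started by the test. We have $|x^\top\beta^*_{J^c}|\le\zeta$ for every available arm $x$, and
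$$V_t(\tilde\beta_t-\beta_J^*)=\sum_u\epsilon_ux_{u,J}+\sum_u(x_u^\top\beta^*_{J^c})x_{u,J}-pM^2\beta_J^*.$$
The three terms have $V_t^{-1}$-norms at most $\sqrt{11pL}$, $\zeta\sqrt{t_0}$, and $M\sqrt p$, respectively. The second bound uses $\|\sum_uc_ux_{u,J}\|_{V_t^{-1}}\le\|c\|_2$.

For large $C_1$ we have $\sqrt{11pL}+M\sqrt p\le D$. Also $D\le\zeta\sqrt{t_0}$, because $n_{t_0}\le t_0$. Hence $\beta_J^*\in\mathcal E_t$.

The width of $\mathcal E_t$ in the direction $x_t$ is $w_t=2\alpha\|x_{t,J}\|_{V_t^{-1}}$. Summing over the epoch and using Lemma 1,
$$\sum_tw_t^2\le8\alpha^2pL=A^2t_0/n_{t_0}.\tag{8}$$
Comparing the index of the selected arm with that of the optimal arm gives
$$\max_iX_i^{t\top}\beta^*-x_t^\top\beta^*\le w_t+2\zeta+g_t\mathbb 1[a_t=1].\tag{9}$$

Now let $t<t_*$ be cheap, with $a_t\ne1$. There is $\beta\in\mathcal E_t$ with $\beta^\top Z^t\ge\beta^\top x_t-\gamma-2\zeta$. In part (a) we take $\beta=\beta_J^*$. In part (b) we take $\beta=\beta_t$ and use $\|x_t\|_\infty\le1$. The selected arm has index at most $\beta^\top x_t+w_t$, while the random arm has index at least $\beta^\top Z^t+g_t$. Therefore
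$$w_t\ge g_t-\gamma-2\zeta.\tag{10}$$

*Step 3: the number of samples.* We claim that $n_{t_0}\ge t_0/H$ for every power of two $t_0<t_*$. This is clear for $t_0=1$. Suppose that it holds for $t_0$, that $2t_0<t_*$, and that $n_{2t_0}<2t_0/H$.

Since $n_{2t_0}\ge1$, we have $t_0>H/2$. Throughout the epoch starting at $t_0$,
$$g_t\ge g:=A(H/2)^{3/2}t_0^{-1/2}.$$
The definition of $H$ gives $\gamma\le g/2$ and $2\zeta\le A\sqrt{H/t_0}\le g/4$. By (10), every cheap round in which the random arm is not played has $w_t\ge g/4$. By (8), the number of such rounds is at most
$$16A^2H/g^2=128t_0/H^2\le t_0/H.$$
The random arm is played fewer than $2t_0/H$ times. The epoch thus contains at most $3t_0/H<qt_0/2$ cheap rounds, which contradicts the good event. This proves the claim.

*Step 4: regret before $t_*$.* By (8), Step 3, and the Cauchy–Schwarz inequality, the terms $w_t+2\zeta$ in (9) sum to at most $2A\sqrt{Ht_0}$ in each epoch. Their total is at most $7A\sqrt{HT}$.

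Step 3 also gives $t\le2Hn_t$ for all $t<t_*$. Distinct plays of the random arm have distinct values of $n_t$, so
$$\sum_{t<t_*}g_t\mathbb 1[a_t=1]\le A\int_0^\infty\min\{2Hx^{-1/2},\ Tx^{-3/2}\}\,dx=4A\sqrt{2HT}.$$

*Step 5: regret from $t_*$ on.* If the test succeeds, the tested ellipsoid contains $\beta_J^*$ and no point of $\Theta_{s-1}$. Hence $\beta_J^*$ has $s$ nonzero entries, and $\beta_J^*=\beta^*$. In the final epoch, Step 2 then applies without the misspecification term, and the radius $D$ suffices. The regret of this epoch is at most $\sum_tw_t\le\sqrt{8D^2pLT}\le A\sqrt T$.

Altogether,
$$R(T)\le14A\sqrt{HT}+C\le C\big(A\sqrt{LT/q}+A^{2/3}\gamma^{1/3}T^{2/3}\big).$$
This proves (a). The algorithm does not depend on $\gamma$, so taking the infimum over $\gamma$ proves (b). ∎

## B Proofs of the results in Section 5

### B.1 Proof of Theorem 3

The three distributions satisfy Assumption 2 and are spread by Lemma 2. By Corollary 1, it suffices to evaluate $\Psi_r(T)$ for $r=s-1$. We have $\Psi_0(T)=\sqrt T$, which settles $s=1$. For $r\ge1$, let $\bar\beta$ have $r$ entries equal to $1/r$ and all others zero.

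*Uniform on $[-1,1]^d$.* For $\beta\in\Theta_r$, we have $\|\beta\|_1-\beta^\top Z=\sum_j|\beta_j|Y_j$, where the $Y_j$ are independent and uniform on $[0,2]$. Requiring $Y_j\le\gamma$ on the support gives $q_r(\gamma)\ge(\gamma/2)^r$ for $\gamma\le2$. Taking $\beta=\bar\beta$ and using the volume of a simplex gives, for all $\gamma>0$,
$$q_r(\gamma)\le\frac{(r\gamma/2)^r}{r!}\le(e\gamma/2)^r.\tag{11}$$
Let $\gamma_0=T^{-1/(3r+2)}$, so that
$$\gamma_0^{1/3}T^{2/3}=\sqrt{T/\gamma_0^r}=T^{(2r+1)/(3r+2)}.$$
The choice $\gamma=2\gamma_0$ bounds $\Psi_r(T)$ above by $2^{1/3}$ times this value. For $\gamma\le2\gamma_0/e$, the second term in Definition 1 is at least this value by (11). For larger $\gamma$, the first term is at least $(2/e)^{1/3}$ times it. Substituting $r=s-1$ gives the first row.

*Uniform on $\{-1,1\}^d$.* Matching the signs of $\beta$ gives $q_r(\gamma)\ge2^{-r}$ for all $\gamma>0$. The vector $\bar\beta$ gives equality for $\gamma<2/r$. With (2),
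$$\min\big\{2^{r/2}\sqrt T,\ (2/r)^{1/3}T^{2/3}\big\}\le\Psi_r(T)\le\min\big\{2^{r/2}\sqrt T,\ CT^{2/3}\big\}.$$

*Gaussian.* Let $\bar\Phi$ be the standard normal tail. Since $\|\beta\|_1\le\sqrt r\|\beta\|_2$ on $\Theta_r$, for all $\gamma>0$,
$$q_r(\gamma)\ge\bar\Phi(\sqrt r/\tau)\ge cr^{-1/2}e^{-r/(2\tau^2)}.$$
For $\gamma\le1/r$, the vector $\bar\beta$ gives
$$q_r(\gamma)\le\bar\Phi\big((1-\gamma)\sqrt r/\tau\big)\le e^{-(r-2)/(2\tau^2)}.$$
For $\gamma>1/r$, the first term in Definition 1 is at least $r^{-1/3}T^{2/3}$. With (2), these bounds give $\Psi_r(T)=\tilde\Theta(\min\{e^{r/(4\tau^2)}\sqrt T,\ T^{2/3}\})$. ∎

### B.2 Proof of Theorem 4

Let $\omega=r^2/((r+1)(3r-1))$, which is at most $1/3$. Apply (3) with $\gamma=(2/e)T^{-\omega/r}$. By (11), $Tq_r(\gamma)\le T^{1-\omega}$. The identity
$$\frac{2r-1}{3r-1}+\frac\omega r=1-\omega$$
gives $2R_r/\gamma\le e\Lambda T^{1-\omega}$. Also $1+T/\ell\le2T^{2/3}\le2T^{1-\omega}$. Hence
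$$R_{r+1}\ge c(\Lambda L)^{-1/2}T^{(1+\omega)/2}.$$
The minimax exponent for sparsity $r+1$ is $\frac12+\frac r{2(3r+2)}$. It is smaller than $(1+\omega)/2$, because $r(3r+2)>(r+1)(3r-1)$. ∎
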